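# A Short Proof of the Output Confinement Theorem for Control by Change of Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Furtat (2019) concerns an output written as a function of an unconstrained variable, through a smooth invertible map onto a given time-varying box. The output stays in the box as long as the new variable exists, and in a smaller closed box if that variable is bounded. We derive both assertions from one inclusion, with the original assumptions and the original sets. The proof uses the ranges of the coordinate functions and involves no estimates. As applications, we obtain explicit bounds for two of Furtat's control laws for single-input single-output linear plants with bounded disturbances. The bound for arbitrary relative degree assumes a stable plant, a sufficiently fast controller started at rest, and a transformation whose slope has a time-uniform positive lower bound on a specified interval.

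## 1. Introduction

Many control specifications require the output to remain between given curves during the whole transient. A common approach replaces the output by a variable that may take any value, and then makes this variable bounded by feedback. A confinement theorem carries the conclusion back to the output.

This idea underlies the prescribed performance control of Bechlioulis and Rovithakis (2008). Its relation to funnel control is surveyed by Berger et al. (2023). For a particular transformation, such as the componentwise hyperbolic tangent, confinement can be read off the formula; see, e.g., Trakas et al. (2026, Section II-B). However, that observation does not address general transformations with coupled components.

The paper Furtat (2019, Theorem 1) treats general transformations and constructs two sets containing the output, one for bounded and one for unbounded solutions. The method is developed in Furtat and Gushchin (2021) and in Furtat et al. (2021), where the confinement theorem is justified by reference to the earlier proof. The argument of Furtat (2019) is already short. However, it handles the two cases separately, and in each it passes to infima and suprema, which must then be compared with the given curves.

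In the present paper we observe that both sets are products of ranges of the coordinate functions. The two cases then become one inclusion, and no comparisons remain to be proved. The method, the theorem and the control laws below are Furtat's. Our contribution to the main theorem is only this elementary simplification. Our comparison is with the proof in Furtat (2019); we have not examined the proof in the 2021 journal article.

Section 2 states the problem. Section 3 contains the main theorem and its complete proof. Sections 4 and 5 give two applications, which are not needed for that proof.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|f\|=\sup_{t\ge0}|f(t)|$ and $p=d/dt$. The partial derivatives of $\Phi(\varepsilon,t)$ are $\Phi_\varepsilon$ and $\Phi_t$. The range of the component $\Phi_i$ over a set $E$ is $\Phi_i(E,t)=\{\Phi_i(e,t):e\in E\}$. Solutions are locally absolutely continuous and satisfy their equations almost everywhere.

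## 2. Problem formulation

The plant is

$$\dot x=F(x,u,t),\qquad y=h(x), \tag{1}$$

with state $x\in\mathbb R^n$, control $u\in\mathbb R^m$, output $y\in\mathbb R^v$ and continuously differentiable $h$. The control goal is

$$y(t)\in\mathcal Y(t)=\prod_{i=1}^v\big(\underline g_i(t),\overline g_i(t)\big),\qquad t\ge0. \tag{2}$$

The given functions $\underline g_i<\overline g_i$ and their first derivatives are bounded. Our task is to deduce (2) from the behaviour of a variable that is subject to no constraint.

## 3. Main result

Following Furtat (2019), put

$$y(t)=\Phi(\varepsilon(t),t),\qquad \varepsilon(t)\in\mathbb R^v, \tag{3}$$

under these conditions:

- **(a)** $\Phi(\varepsilon,t)\in\mathcal Y(t)$ for every $\varepsilon\in\mathbb R^v$ and $t\ge0$;
- **(b)** for every $t\ge0$, the map $\Phi(\cdot,t)$ has an inverse defined on $\mathcal Y(t)$;
- **(c)** $\Phi$ is continuously differentiable, and $\Phi_\varepsilon$ is everywhere nonsingular;
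- **(d)** $\Phi_t$ is bounded in $t\ge0$ for every $\varepsilon$.

The transformed system is

$$\dot\varepsilon=\Phi_\varepsilon^{-1}(\dot y-\Phi_t),\qquad \Phi(\varepsilon(0),0)=y(0). \tag{4}$$

It says that $y-\Phi(\varepsilon,t)$ has zero derivative and zero initial value. Hence (4) is equivalent to (3).

For $N>0$, the two sets constructed in Furtat (2019) are

$$\mathcal Y_\alpha(t)=\prod_{i=1}^v\Big[\inf_{|e|\le N}\Phi_i(e,t),\ \sup_{|e|\le N}\Phi_i(e,t)\Big],$$

$$\mathcal Y_\beta(t)=\prod_{i=1}^v\Big(\inf_{e\in\mathbb R^v}\Phi_i(e,t),\ \sup_{e\in\mathbb R^v}\Phi_i(e,t)\Big).$$

**Theorem 1** (Furtat, 2019). *Assume (a)–(d). For any control law, let $(x,\varepsilon)$ solve (1), (4) on $[0,\tau)$, where $0<\tau\le\infty$. Then the following hold on $[0,\tau)$.*

1. *If $|\varepsilon|\le N$, then $y(t)\in\mathcal Y_\alpha(t)\subsetneq\mathcal Y(t)$.*
2. *Whether or not $\varepsilon$ is bounded, $y(t)\in\mathcal Y_\beta(t)=\mathcal Y(t)$.*

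**Proof.** For any set $E\subseteq\mathbb R^v$ containing $\varepsilon(t)$, (3) and (a) give

$$y_i(t)\in\Phi_i(E,t)\subseteq\big(\underline g_i(t),\overline g_i(t)\big). \tag{5}$$

If $E=\{|e|\le N\}$, the middle set is a continuous image of a compact connected set, hence a compact interval. It is therefore the $i$th factor of $\mathcal Y_\alpha(t)$, and it differs from the open interval on the right. If $E=\mathbb R^v$, it is that whole open interval by (b), and therefore the $i$th factor of $\mathcal Y_\beta(t)$. ∎

**Remark 1.** The original statement is the case $\tau=\infty$, with $\mathcal Y_\beta\subseteq\mathcal Y$ in place of equality. Its proof compares four families of endpoints with the given curves, citing bijectivity. It also needs the output to lie strictly between the endpoints of $\mathcal Y_\beta$, which is stated there without argument. Here all of these facts are read off (5).

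Given (3), the proof above uses only that $\Phi(\cdot,t)$ is continuous and has range $\mathcal Y(t)$. Injectivity, the Jacobian, condition (d) and the boundedness of $x$ play no part.

The next two examples, with $\mathcal Y=(-1,1)$, show that continuity is needed and mark the limits of the conclusion.

*Example 1.* Let $\sigma:\mathbb R\to\mathbb R$ exchange $k$ and $1/k$ for each integer $k\ge2$ and fix all other points. Then $\Phi=\tanh\sigma(\varepsilon)$ satisfies (a), (b) and (d), but $\sup_{|e|\le1}\Phi(e)=1$. Thus $\mathcal Y_\alpha\not\subset\mathcal Y$ for $N=1$. Bijectivity alone does not give the first assertion.

*Example 2.* Take $\dot x=u$, $y=x$ and $x(0)=0$.

- For $\Phi=\tanh\varepsilon$ and $u=1$, the solution $\varepsilon=\operatorname{artanh}t$ ends at $t=1$, when $y$ leaves $\mathcal Y$. So the second assertion cannot be extended beyond the interval on which $\varepsilon$ exists.
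- For $\Phi=\tanh(\varepsilon+t)$ and $u=1-x^2$, we get $\varepsilon\equiv0$ and $y=\tanh t\to1$. So the first assertion does not imply a distance from the boundary that is uniform in time.

## 4. State feedback control for linear plants

Consider

$$\dot x=Ax+Bu+Df,\qquad y=Lx, \tag{6}$$

where $u$ and $y$ are scalar, and $f$ is bounded and piecewise continuous. In Sections 4 and 5 we assume (a)–(d), $y(0)\in\mathcal Y(0)$ and

$$\Phi_\varepsilon(\varepsilon,t)>0,\qquad |\Phi_t(\varepsilon,t)|\le\gamma\qquad\text{for all }\varepsilon\in\mathbb R,\ t\ge0. \tag{7}$$

The second inequality is the uniform form of (d). It is used in the applications of Furtat (2019) and stated explicitly in Furtat et al. (2021).

Each closed loop below, including (4), is a differential equation on a whole Euclidean space. Its right-hand side is a continuous function of the state, $t$ and $f(t)$. Hence maximal solutions exist, and a maximal solution on $[0,\tau)$ with $\tau<\infty$ is unbounded (Hale, 1980, Chapter I).

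We also use the usual sign argument for boundedness (see, e.g., Khalil, 2002):

$$\varepsilon\dot\varepsilon\le0\ \text{ wherever }|\varepsilon|>r\quad\Longrightarrow\quad|\varepsilon(t)|\le\max\{|\varepsilon(0)|,r\}. \tag{8}$$

It holds because $\varepsilon^2$ cannot increase on an interval where $|\varepsilon|>r$. This gives Theorem 2 of Furtat (2019) without its matrix inequality.

**Theorem 2.** *Under the assumptions of this section, let $LB\ne0$ and let $A_0=A-B(LB)^{-1}LA-TL$ be Hurwitz for some $T\in\mathbb R^n$. For any $K>0$, apply the control law*

$$u=-(LB)^{-1}(LAx+K\varepsilon).$$

*Then every maximal solution is global, $x$ and $u$ are bounded, and (2) holds. Moreover,*

$$\|\varepsilon\|\le\max\big\{|\varepsilon(0)|,\ (\gamma+\|LDf\|)/K\big\}.$$

**Proof.** Equation (4) becomes $\Phi_\varepsilon\dot\varepsilon=-K\varepsilon+LDf-\Phi_t$. By (7) and (8), the bound on $\varepsilon$ holds on $[0,\tau)$. Theorem 1 gives $y(t)\in\mathcal Y(t)$ there. Thus

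$$\dot x=A_0x+Ty-KB(LB)^{-1}\varepsilon+Df$$

is a stable linear system with bounded input. Hence $x$ and $u$ are bounded, and $\tau=\infty$. ∎

## 5. Output feedback control for plants of arbitrary relative degree

Let $A$ in (6) be Hurwitz. Write $L(pI-A)^{-1}B=R(p)/Q(p)$, where $Q(p)=\det(pI-A)$ and $R\not\equiv0$, and put $\rho=\deg Q-\deg R$. For $K,a,\mu>0$, Furtat (2019) proposes the proper control law

$$u=-\frac{KQ(p)}{R(p)P_\mu(p)}\,\varepsilon,\qquad P_\mu(p)=p(\mu p+1)^{\rho-1}+a\mu, \tag{9}$$

and analyses it by perturbation theory. We instead regard the filter as a short distributed delay. The argument is of Razumikhin type, as is standard for delay equations (Hale and Verduyn Lunel, 1993).

Let $w$ be the output of (6) for $u=0$, with the given $x(0)$ and $f$. Both $w$ and $\dot w$ are bounded. Define the following constants, which do not depend on $\mu$:

$$G=\max\{\|\underline g\|,\|\overline g\|\},\qquad c=\gamma+\|\dot w\|+a(G+\|w\|)+K|\varepsilon(0)|,$$

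$$N=\frac cK+1,\qquad \delta=\inf_{|e|\le N,\ t\ge0}\Phi_\varepsilon(e,t).$$

**Theorem 3.** *Assume (a)–(d), (7) and $y(0)\in\mathcal Y(0)$. Let $A$ be Hurwitz, and let (9) be realized minimally with zero initial state. Suppose that*

$$\delta>0,\qquad 0<\mu\le1,\qquad \theta:=\frac{2KN(\rho-1)\mu}{\delta}<1.$$

*Then every maximal solution is global, $|\varepsilon(t)|<N$ for all $t\ge0$, and (2) holds. If $R$ and $P_\mu$ are also Hurwitz, then $u$ and $x$ are bounded.*

**Proof.** The filter $(\mu p+1)^{1-\rho}$ is convolution with a probability measure $\nu$ on $[0,\infty)$ of mean $(\rho-1)\mu$. Indeed, $\nu$ is the convolution of $\rho-1$ densities $\mu^{-1}e^{-s/\mu}$, or the unit mass at zero when $\rho=1$.

The signal $z=y-w$ is the zero-state response of $-K/P_\mu(p)$ to $\varepsilon$. Therefore

$$\dot z(t)=-\int_{[0,t]}\big(K\varepsilon(t-s)+a\mu z(t-s)\big)\,\nu(ds).$$

Set $\varepsilon(t)=\varepsilon(0)$ for $t<0$, and let $\bar\varepsilon(t)=\int_{[0,\infty)}\varepsilon(t-s)\,\nu(ds)$. Then (4) reads

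$$\Phi_\varepsilon\dot\varepsilon=-K\bar\varepsilon+\psi, \tag{10}$$

where

$$\psi=K\varepsilon(0)\,\nu\big((t,\infty)\big)-a\mu\int_{[0,t]}z(t-s)\,\nu(ds)+\dot w-\Phi_t.$$

The second assertion of Theorem 1 gives $|z|\le G+\|w\|$ on $[0,\tau)$. Hence $|\psi|\le c$.

We have $|\varepsilon(0)|\le c/K<N$. Suppose that $|\varepsilon|$ first reaches $N$ at a time $t_1<\tau$. On $[0,t_1]$, equation (10) gives

$$|\dot\varepsilon|\le\frac{KN+c}{\delta}\le\frac{2KN}{\delta}.$$

So $\varepsilon$ is Lipschitz on $(-\infty,t_1]$ with constant $2KN/\delta$. Averaging against $\nu$ gives $|\bar\varepsilon-\varepsilon|\le\theta$ on $[0,t_1]$. On this interval (10) now yields

$$\Phi_\varepsilon\,\varepsilon\dot\varepsilon\le-K|\varepsilon|\Big(|\varepsilon|-\theta-\frac cK\Big).$$

By (8), $|\varepsilon(t_1)|\le c/K+\theta<N$, a contradiction. Thus $|\varepsilon|<N$ on $[0,\tau)$.

The plant and the controller form a linear system with the bounded inputs $\varepsilon$ and $f$, so their states are bounded on finite intervals. Hence $\tau=\infty$, and Theorem 1 gives (2). If $R$ and $P_\mu$ are Hurwitz, the controller is stable, so $u$ and then $x$ are bounded. ∎

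**Remark 2.** Theorem 4 of Furtat (2019) states neither the condition $\delta>0$ nor the zero initial state of the controller, and we do not claim the result without them. Our admissible range of $\mu$ is explicit, but it depends on $x(0)$ and the size of $f$ and may be conservative. No derivatives of $f$ are required.

*Example 3.* Take $\Phi=(\overline g e^\varepsilon+\underline g)/(e^\varepsilon+1)$ from Furtat (2019, Example 3), with continuously differentiable $\underline g$ and $\overline g$. Then (7) holds with $\gamma=\max\{\|\dot{\underline g}\|,\|\dot{\overline g}\|\}$, and

$$\delta=\frac{e^N}{(e^N+1)^2}\,\inf_{t\ge0}\big(\overline g(t)-\underline g(t)\big).$$

So $\delta>0$ exactly when the width of the given set is bounded away from zero.

## 6. Conclusion

Both assertions of the main theorem of Furtat (2019) follow from inclusion (5), applied to a closed ball and to the whole space. The assumptions and the sets are unchanged, and the set for unbounded solutions is the given set itself. Under the additional assumptions of Sections 4 and 5, the theorem and a sign argument give explicit bounds for two control laws, without matrix inequalities or perturbation theory. The design for sector nonlinearities in Furtat (2019) has not been revisited.
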